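# An optimal product bound for the running time of the adaptive epsilon-constraint method

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many constrained single-objective problems have to be solved to generate a finite Pareto front with $k$ elements, for a fixed number $m$ of objectives. Laumanns, Thiele and Zitzler proved the bound $O(k^{m-1})$, and the best known bound is $O(k^{\lfloor m/2\rfloor})$. Let $k_s\le k$ be the size of the largest Pareto front that arises when at most $s$ objectives are kept and the others are turned into epsilon-constraints. We prove the bound $O\big(\prod_{t=1}^{\lfloor m/2\rfloor}k_{\lfloor m/t\rfloor}\big)$, in which only the first factor refers to the whole front. For algorithms that access the problem only through the single-objective optimizer, this is the smallest valid bound among all products of non-negative powers of $k_2,\dots,k_m$. If $k_s\le K^{(s-1)/(m-1)}$ for all $s$, the exponent of $K$ falls from $\lfloor m/2\rfloor$ to an explicit number $\alpha_m\le 1+\ln(m/2)$. For these problems and algorithms, $\alpha_m$ is optimal for $m\le 8$, and the optimal exponent is $(1+o(1))\ln m$ as $m$ grows.

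*Keywords:* Multiple objective optimization; Pareto front; Epsilon-constraint method; Generating methods; Running time analysis

## 1. Introduction

Generating methods compute the Pareto front of a multiobjective problem by solving a series of single-objective problems. Each of these may be a hard integer program, so their number is the usual measure of running time. In the epsilon-constraint method [5], one objective is optimized while the others are constrained, and the running time depends on how the constraint values are varied.

Laumanns, Thiele and Zitzler [9] derived the constraint values from the solutions already found. They proved that $O(k^{m-1})$ calls of a single-objective optimizer suffice for $m$ objectives and $k$ Pareto-optimal objective vectors, and they asked whether a bound linear in $k$ is possible. For three objectives, Dächert and Klamroth [3] gave such a bound; see also [10]. For general $m$, Klamroth, Lacour and Vanderpooten [8] obtained $O(k^{\lfloor m/2\rfloor})$ from a count of maximal empty orthants [7]. Joswig and Loho [6] reached the same bound through tropical convexity. The orthant count is tight [7], and in terms of $k$ alone the exponent cannot be lowered with this optimizer (see Example 1 and Proposition 3).

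The standard worst case has a special feature, however. A constant fraction of its front already appears in a single constrained subproblem with two objectives. This suggests taking the fronts of such subproblems into account. We call them *sections* and write $k_s$ for the size of the largest section with at most $s$ objectives. We know of no earlier running time bound in terms of these numbers.

We prove that the scheme of [8], run with the optimizer of [9], makes
$$O\big(k\cdot k_{\lfloor m/2\rfloor}\cdot k_{\lfloor m/3\rfloor}\cdot k_{\lfloor m/4\rfloor}\cdots\big)$$
calls for fixed $m$, where the product has $\lfloor m/2\rfloor$ factors. Thus all but one of the factors $k$ in the best known bound can be replaced by sizes of sections with at most half of the objectives. For four and five objectives, $O(k^2)$ becomes $O(k\cdot k_2)$. If the sections grow no faster than those of a grid on a hyperplane, the exponent of $k$ becomes logarithmic in $m$. We assume only that the front is finite and weakly dominates all objective vectors. In particular, objective values may coincide.

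We also give lower bounds for all algorithms that access the problem only through the optimizer. They show that no other product of non-negative powers of the $k_s$ gives a better bound. They also show that the logarithmic exponent is necessary under the stated growth condition, including its leading constant.

## 2. Problem scenario

All $m\ge2$ objectives are maximized, and constants hidden in $O$ and $\Omega$ depend only on $m$. We write $[m]=\{1,\dots,m\}$. For vectors, $y\ge z$ and $y>z$ mean that the inequality holds in every coordinate. The restriction of $y$ to the coordinates in $S$ is $y_S$.

**Definition 1** (*Pareto front*). Let $f:X\to\mathbb R^m$ and $F=f(X)$. The *Pareto front* $F^*$ is the set of maximal elements of $F$ with respect to $\ge$.

We assume that $k=|F^*|$ is finite and positive, and that every $y\in F$ satisfies $y\le y^*$ for some $y^*\in F^*$. This holds whenever $X$ is finite and non-empty. The task is to find one decision vector for each element of $F^*$.

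As in [9], a procedure $opt(f,\epsilon,\epsilon')$ with running time at most $T$ is given. It returns an optimal solution of
$$\text{lex max }\ (f_1(x),\dots,f_m(x))\quad\text{subject to}\quad \epsilon_i<f_i(x)\le\epsilon_i'\ \ (i=2,\dots,m),\quad x\in X,$$
or *null* if no solution is feasible. Bounds may be infinite. If $\epsilon'=\infty$ and the subproblem is feasible, then by our assumption an optimum exists and its objective vector lies in $F^*$. As in [6,8,9], we count the calls of $opt$ and not the bookkeeping between them.

**Definition 2** (*Sections*). Let $\emptyset\ne S\subseteq[m]$, and let $\epsilon_l\in\mathbb R\cup\{-\infty\}$ for $l\notin S$. The set of maximal elements of
$$\{y_S:\ y\in F,\ y_l>\epsilon_l\text{ for all }l\notin S\}$$
is an *$S$-section* of $F$. The largest cardinality of an $S$-section with $|S|\le s$ is denoted by $k_s$.

Replacing $F$ by $F^*$ changes no section. Therefore
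$$1=k_1\le k_2\le\dots\le k_m=k.$$

## 3. Drawbacks of the known running time bound

We first recall the scheme of [8], adapted to maximization and to the procedure $opt$. Propositions 1 and 2 are essentially from [8]. Their short proofs are included for completeness.

**Definition 3** (*Corners*). Let $Y\subset\mathbb R^m$ be finite. A vector $u\in(\mathbb R\cup\{-\infty\})^m$ is *free* if no $y\in Y$ satisfies $y>u$. The minimal free vectors are the *corners* of $Y$, and $U(Y)$ is the set of corners. A point $y\in Y$ *defines* coordinate $j$ of $u$ if $y_j=u_j$ and $y_l>u_l$ for all $l\ne j$.

Corners correspond to the local upper bounds of [8].

**Proposition 1.** *A free vector is a corner if and only if each of its finite coordinates has a defining point. For every free vector $v$ there is a corner $u\le v$.*

**Proof.** Increasing a free vector keeps it free. Hence a free vector is minimal if and only if no single coordinate can be lowered slightly. Since $Y$ is finite, a finite coordinate can be lowered slightly if and only if it has no defining point.

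Given a free $v$, replace $v_j$ for $j=1,\dots,m$ in turn by
$$\max\{y_j:\ y\in Y,\ y_l>v_l\text{ for all }l\ne j\},$$
where $\max\emptyset=-\infty$. No step increases $v$. Each step keeps $v$ free, preserves the earlier defining points, and provides one for coordinate $j$ if that coordinate remains finite. □

In particular, $U(Y)$ is finite. Strictly increasing transformations of the coordinates change neither the number of corners nor the numbers $k_s$.

**Algorithm 1.** Adaptive Epsilon-Constraint Method with Corners

```
1: P := ∅; Q := ∅
2: while there is a corner u ∈ U(f(P)) \ Q do
3:     x := opt(f, (u_2, ..., u_m), ∞)
4:     if x ≠ null and f_1(x) > u_1 then P := P ∪ {x}
5:     else Q := Q ∪ {u}
6: end while
```

Output: Set of decision vectors $P$

**Proposition 2.** *Algorithm 1 terminates with $f(P)=F^*$ after at most $k+|U(F^*)|$ calls of $opt$.*

**Proof.** A solution added in line 4 satisfies $f(x)\in F^*$ and $f(x)>u$. Its objective vector is new, because $u$ is free for $f(P)$. This happens at most $k$ times.

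In line 5, $u$ is free for $F^*$ and has defining points in $f(P)\subseteq F^*$. Thus $u\in U(F^*)$, and $u$ is never chosen again.

Suppose that some $y\in F^*$ is missing at termination. No element of $f(P)$ is $\ge y$, so $y-(\eta,\dots,\eta)$ is free for $f(P)$ when $\eta>0$ is small. By Proposition 1, $f(P)$ has a corner $u<y$. Such a corner cannot have entered $Q$, which contradicts termination. □

The known bound follows from $|U(F^*)|=O(k^{\lfloor m/2\rfloor})$. The first part of the next example is the standard product construction that attains it; compare [7].

**Example 1.** Let $m=2r$ and $N\ge2$.

(a) For $i\in[r]$ and $x\in\{0,\dots,N-1\}$, take the vector with $(x,-x)$ in coordinates $2i-1,2i$ and $N$ elsewhere. These $k=rN$ vectors form a front. By Proposition 1, the $(N-1)^r$ vectors
$$(x_1,-x_1-1,\dots,x_r,-x_r-1),\qquad x_i\in\{0,\dots,N-2\},$$
are corners. The $\{1,2\}$-section with all $\epsilon_l=N-1$ has $N$ elements, so $k_2\ge k/r$.

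(b) Let $X=\{0,\dots,N-1\}^r$ and $f(x)=(x_1,-x_1,\dots,x_r,-x_r)$. Here $k=N^r$. A pair of coordinates $2i-1,2i$ contributes a factor of up to $N$ to the size of an $S$-section if it lies in $S$, and at most $1$ otherwise. Hence $k_s=N^{\lfloor s/2\rfloor}$.

A bound in terms of $k$ alone assigns the exponent $r$ to both problems, although only the first has a two-objective section comparable to its whole front when $r\ge2$.

## 4. A new bound in terms of sections

The idea is to reveal the defining points of a corner one at a time and to keep track of their componentwise minimum. In a suitable order, the $t$th point lowers at most $m/t$ coordinates of this minimum. The remaining coordinates then serve as the constraint values of a section, and this section contains the new values.

For points in general position, such minima label the faces of the Scarf complex [1]. The choice of the order is in the spirit of backwards analysis [11]. When objective values coincide, an arbitrary defining point need not lie in the required section. The proof therefore makes an extremal choice.

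**Theorem 1.** *Algorithm 1 generates the Pareto front of an $m$-objective problem, under the assumptions of Section 2, with*
$$O\Big(\prod_{t=1}^{\lfloor m/2\rfloor}k_{\lfloor m/t\rfloor}\Big)\tag{1}$$
*calls of $opt$. The total running time of these calls is at most $T$ times this number.*

**Proof.** The first factor in (1) is $k$. By Proposition 2, it suffices to bound $|U(F^*)|$. After replacing the values in each coordinate by their ranks, we may assume $F^*\subset\mathbb Z^m$.

For $j\in[m]$, define $\theta^j\in\mathbb R^m$ by
$$\theta^j_j=0,\qquad \theta^j_l=-\frac{j}{m+1}\quad(l\ne j),$$
and put $F^j=F^*+\theta^j$. In each coordinate $l$, the numbers $\theta^1_l,\dots,\theta^m_l$ are distinct modulo $1$. Vectors from different sets $F^j$ therefore differ in every coordinate.

Fix a corner $u$. Let $J$ be the set of its finite coordinates and $r=|J|$. We have $r\ge1$, because $F^*$ is non-empty. A *support* of $u$ is a family $(p^j)_{j\in J}$ with
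$$p^j\in F^j\quad\text{and}\quad p^j\ge u.$$
A support exists: if $y$ defines coordinate $j$, then $y+\theta^j\ge u$ by integrality. Conversely, $y+\theta^j\ge u$ implies $y_j\ge u_j$ and $y_l>u_l$ for $l\ne j$. Since $u$ is free, this forces $y_j=u_j$. So every support satisfies $p^j_j=u_j$ for all $j\in J$.

Given a support and an ordering $j_1,\dots,j_r$ of $J$, define
$$v^0=(\infty,\dots,\infty),\qquad v^t=\min(v^{t-1},p^{j_t}),\qquad S_t=\{l:\ v^t_l<v^{t-1}_l\},$$
where the minimum is taken componentwise. Then $v^t\ge u$, $S_1=[m]$, $j_t\in S_t$, and $v^r_J=u_J$. Moreover,
$$S_t=\{l:\ v^t_l-\theta^{j_t}_l\in\mathbb Z\},\tag{2}$$
so $S_t$ is determined by $v^t$ and $j_t$ alone. We call the ordered support *thin* if $|S_t|\le m/t$ for all $t$.

For any ordered support and any $\tau\le r$, the first $\tau$ indices can be reordered so that $|S_t|\le m/t$ for all $t\le\tau$. Indeed, each of the $m$ coordinates of $v^\tau$ is attained by exactly one of the first $\tau$ points. One of these points thus attains at most $m/\tau$ coordinates. Put it in position $\tau$ and repeat with the other $\tau-1$ points. This reordering leaves $v^\tau,\dots,v^r$ unchanged. Taking $\tau=r$ shows that thin ordered supports exist.

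Among the finitely many thin ordered supports of $u$, choose one for which
$$\Big(\sum_l v^r_l,\ \sum_l v^{r-1}_l,\ \dots,\ \sum_l v^1_l\Big)\tag{3}$$
is lexicographically largest. We claim that, for every $t$, the restriction of $p^{j_t}$ to $S_t$ is a maximal element of
$$\{p_{S_t}:\ p\in F^{j_t},\ p_l>v^{t-1}_l\text{ for all }l\notin S_t\}.\tag{4}$$
It belongs to this set, because $p^{j_t}$ and $v^{t-1}$ differ in every coordinate.

Suppose that it is not maximal. Then some $p$ admitted in (4) is at least as large as $p^{j_t}$ on $S_t$, and larger in one coordinate of $S_t$. We have $p\ge v^t\ge u$, so replacing $p^{j_t}$ by $p$ gives another support. Denote its successive minima by $w^1,\dots,w^r$. Since $v^{t-1}>v^t$ on $S_t$, we get $w^t\ge v^t$ and $w^t\ne v^t$. Consequently $w^i\ge v^i$ for all $i\ge t$.

Let $\tau\ge t$ be the largest index with $w^\tau\ne v^\tau$. By (2), the sets $S_i$ with $i>\tau$ have not changed. Reordering the first $\tau$ indices as above therefore gives a thin ordered support. Its minima in positions $i>\tau$ are the old ones, and its minimum in position $\tau$ has a larger coordinate sum. This contradicts the maximality of (3) and proves the claim.

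It remains to count. The number of possible sequences $(j_1,S_1),\dots,(j_r,S_r)$ depends only on $m$. Fix one with $|S_t|\le m/t$ for all $t$. The vector $v^t$ agrees with $v^{t-1}$ outside $S_t$, and on $S_t$ it is a maximal element of (4). Given $v^{t-1}$, these maximal elements form a translate of an $S_t$-section of $F^*$. There are thus at most $k_{\lfloor m/t\rfloor}$ choices for $v^t$.

Finally, $v^r$ and $J$ determine $u$. Each sequence therefore accounts for at most $\prod_{t=1}^r k_{\lfloor m/t\rfloor}$ corners. The factors with $t>m/2$ equal $k_1=1$, which gives (1). □

Since $k_s\le k$, Theorem 1 contains the bound $O(k^{\lfloor m/2\rfloor})$. In Example 1(b), it gives $O(k^{1+\ln r})$ in place of $O(k^r)$.

For a second application, call a problem *$K$-balanced* if
$$k_s\le K^{(s-1)/(m-1)}\qquad\text{for all }s\in[m].$$
In particular, $k\le K$. As an example, the non-negative integer vectors with coordinate sum $M$ have $k_s=\Theta(M^{s-1})$, so they form a $K$-balanced front with $K=O(k)$. The condition itself restricts only cardinalities. It does not restrict the distances between objective vectors or their trade-offs. Put
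$$\alpha_m=\frac1{m-1}\sum_{t=1}^{\lfloor m/2\rfloor}\big(\lfloor m/t\rfloor-1\big).$$

**Corollary 1.**

(a) *For $1\le s<m$ and $q=\lfloor m/(s+1)\rfloor$, Algorithm 1 makes $O\big(k^q\,k_s^{\lfloor m/2\rfloor-q}\big)$ calls.*

(b) *On $K$-balanced problems it makes $O(K^{\alpha_m})$ calls, and $\alpha_m\le1+\ln(m/2)$.*

**Proof.** For (a), bound the first $q$ factors of (1) by $k$. The others have $\lfloor m/t\rfloor\le s$. For (b), insert the bounds on $k_s$ into (1). Since $\lfloor m/t\rfloor-1\le(m-1)/t$, we have $\alpha_m\le\sum_{t\le m/2}1/t\le1+\ln(m/2)$. □

Table 1. Exponent of $K$ in the running time bounds for $K$-balanced problems

| $m$ | 4 | 5 | 6 | 7 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Laumanns et al. [9] | 3 | 4 | 5 | 6 | 7 | 9 | 19 |
| Klamroth et al. [8] | 2 | 2 | 3 | 3 | 4 | 5 | 10 |
| Corollary 1(b) | 4/3 | 5/4 | 8/5 | 3/2 | 12/7 | 17/9 | 46/19 |

## 5. Lower bounds

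In this section, an algorithm learns about the problem only through $opt$, with arbitrary lower and upper constraint values. It has to be correct on all problems with a finite decision space. We say that a problem *requires $N$ calls* if every such deterministic algorithm makes at least $N$ calls on it, and every randomized algorithm with success probability at least $2/3$ makes at least $N/3$ calls in expectation.

### 5.1. From corners to calls

We hide an additional point just above a corner. Ehlers [4] used this type of argument for an oracle that only tests feasibility. Here we must also rule out that a call with two-sided constraints inspects several corners.

**Proposition 3.** *Let $Y\subset\mathbb R^m$ be finite and non-empty, with $N$ corners in $\mathbb R^m$. There is a problem with a finite decision space that has the same numbers $k_s$ as $Y$ and requires $N$ calls.*

**Proof.** Transform the coordinates monotonically so that all values in $Y$ are positive even integers. Let $f$ be the identity on
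$$X=\{x\in\mathbb Z^m:\ 0\le x\le y\text{ for some }y\in Y\}.$$
Then $X$ and $Y$ have the same sections. For a corner $u\in\mathbb R^m$, let $X_u=X\cup\{u+\mathbf 1\}$, where $\mathbf 1=(1,\dots,1)$. Since $u$ is free, $u+\mathbf 1$ belongs to the front of $X_u$ but not to $X$.

Say that a call *detects* $u$ if its answers on $X$ and $X_u$ differ. In that case, $u+\mathbf 1$ satisfies the constraints and is lexicographically larger than every point of $X$ that satisfies them.

Suppose that one call detects two corners $u\ne u'$. Corners are incomparable, so they differ in some coordinate $l\ge2$, say $u'_l<u_l$. Define $x$ by
$$x_1=u_1+2,\qquad x_l=u'_l+1,\qquad x_i=u_i+1\quad(i\ne1,l).$$
If $y$ defines coordinate $l$ of $u$, then $x\le y$, so $x\in X$. Each of $x_2,\dots,x_m$ equals the corresponding coordinate of $u+\mathbf 1$ or $u'+\mathbf 1$, so $x$ satisfies the constraints. But $x$ is lexicographically larger than $u+\mathbf 1$, a contradiction.

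Each call therefore detects at most one corner. The runs on $X$ and $X_u$, with the same random choices, agree until $u$ is detected. A deterministic algorithm running on $X$ must thus detect every $u$. A randomized one outputs the front of $X$ with probability at least $2/3$ on $X$ and at most $1/3$ on $X_u$. It must therefore detect each $u$ with probability at least $1/3$. Summing over $u$ completes the proof. □

### 5.2. Fronts with many corners and small sections

The corners constructed next are indexed by bit strings. Each bit is written into the binary expansions of several coordinates. The points are placed so that a constraint on any one of these coordinates essentially fixes the bit within the section. A related phenomenon occurs in Tóth's subdivisions into many boxes, of which every axis-parallel line meets only a few [12].

**Definition 4** (*Patterns*). A *pattern* on $[m]$ is a finite partially ordered set $(B,\preceq)$ of *bits*, together with a *scope* $C(b)\subseteq[m]$ for each bit $b$. Every scope has at least two elements, and bits with intersecting scopes are comparable. We write
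$$n(b,S)=|\{a\in B:\ a\prec b,\ C(a)\subseteq S\}|.$$

**Proposition 4.** *For every pattern there is a finite set $Y\subset\mathbb R^m$ that has at least $2^{|B|}$ corners in $\mathbb R^m$ and whose $S$-sections, for every $S$, have at most*
$$m+2m\sum_{b\in B}2^{n(b,S)}\tag{5}$$
*elements.*

**Proof.** For each bit $b$, select one coordinate $\rho(b)\in C(b)$. If $b$ has the value $z_b\in\{0,1\}$, its *digit* is $1-z_b$ in coordinate $\rho(b)$ and $z_b$ in the other coordinates of $C(b)$.

Let $D\subseteq B$ be closed downwards and let $z\in\{0,1\}^D$. The bits whose scope contains $l$ form a chain $b_1\prec b_2\prec\cdots$, of which $D$ contains an initial piece $b_1,\dots,b_i$. If $d_1,\dots,d_i$ are their digits in coordinate $l$, put
$$\mathrm{lo}_l(z)=\sum_{j=1}^i d_j2^{-j},\qquad \mathrm{hi}_l(z)=\mathrm{lo}_l(z)+2^{-i}.$$
Extending $z$ to more bits can only shrink the intervals $[\mathrm{lo}_l(z),\mathrm{hi}_l(z))$. Let $D_b=\{a:a\preceq b\}$, and write $z|_b$ for the restriction of $z$ to $D_b$.

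For $b\in B$, $l\in C(b)$ and $z\in\{0,1\}^{D_b}$, let $y(b,l,z)$ be the vector $\mathrm{hi}(z)$ with its $l$th coordinate replaced by $\mathrm{lo}_l(z)$. The set $Y$ consists of all these vectors and of the $m$ vectors $\mathbf 1-e_l$, where $e_l$ is the $l$th unit vector.

We first show that $u=\mathrm{lo}(z)$ is a corner for every $z\in\{0,1\}^B$. These $2^{|B|}$ vectors are distinct. No vector $\mathbf 1-e_l$ is $>u$. For a vector $y=y(b,l,z')$ there are two cases.

- If $z'=z|_b$, then $y_l=\mathrm{lo}_l(z')\le u_l$.
- Otherwise, let $a\preceq b$ be a minimal bit with $z'_a\ne z_a$. Since $|C(a)|\ge2$, there is a coordinate $i\in C(a)$ in which the digit of $a$ is $0$ under $z'$ and $1$ under $z$. All earlier digits in this coordinate agree. Hence $y_i\le\mathrm{hi}_i(z')\le u_i$.

So $u$ is free. If $l$ lies in some scope, let $b$ be the last bit of its chain. Then $y(b,l,z|_b)$ defines coordinate $l$ of $u$. If $l$ lies in no scope, $\mathbf 1-e_l$ does so. By Proposition 1, $u$ is a corner.

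Now fix $S$ and constraint values $\epsilon_i$ for $i\notin S$. Call a vector *feasible* if it satisfies these constraints. Suppose that $y(b,l,z)$ is feasible and that
$$\mathrm{lo}_i(z|_a)>\epsilon_i\quad\text{for some }a\prec b\text{ and }i\in C(a)\setminus S.\tag{6}$$
Then $y(a,i,z|_a)$ is at least as large as $y(b,l,z)$ in every coordinate other than $i$, and it exceeds $\epsilon_i$ in coordinate $i$. It is therefore feasible and at least as large on $S$. Since $a\prec b$, this replacement can be repeated only finitely often.

Every element of the section is thus the restriction of a vector $\mathbf 1-e_l$ or of a feasible $y=y(b,l,z)$ for which (6) fails. In the latter case, all $a\prec b$ and $i\in C(a)\setminus S$ satisfy
$$\mathrm{lo}_i(z|_a)\le\epsilon_i<y_i\le\mathrm{hi}_i(z|_a).$$
Distinct half-open dyadic intervals of the same length are disjoint, so $\epsilon_i$ determines $z_a$. Given $b$ and $l$, only $z_b$ and the values of the $n(b,S)$ bits $a\prec b$ with $C(a)\subseteq S$ remain open. Summing over $b$ and $l$ gives (5). □

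### 5.3. Optimality of the product bound

**Theorem 2.** *Let $1\le s<m$ and $q=\lfloor m/(s+1)\rfloor$, and let $K\ge2$ be a power of two.*

(a) *There is a problem with $k=O(K)$ and $k_s=O(\log K)$ that requires $K^q$ calls.*

(b) *Suppose that $s$ is odd or $s\ge\lfloor m/2\rfloor$. For every power of two $L$ with $\log_2K\le L\le K$, there is a problem with $k=O(K)$ and $k_s=O(L)$ that requires $K^qL^{\lfloor m/2\rfloor-q}$ calls.*

**Proof.** Let $L$ be any power of two with $1\le L\le K$. Partition $[m]$ into $q-1$ blocks of size $s+1$ and one block of size at least $s+1$. For each block $G$, take a chain of $\log_2(K/L)$ bits with scope $G$. Choose $\lfloor|G|/2\rfloor$ disjoint pairs in $G$. For each pair, place above the chain of $G$ a separate chain of $\log_2L$ bits with that pair as scope. This is a pattern with
$$2^{|B|}=(K/L)^qL^p,$$
where $p$ is the total number of pairs.

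Along each chain, $n(b,[m])$ increases in steps of one and stays below $\log_2K$. Thus (5) gives $k=O(K)$. If $|S|\le s$, then $S$ contains no block. The chain of a block then contributes at most $\log_2K$ to the sum in (5), and the chain of a pair contributes at most $L$. Hence $k_s=O(L+\log K)$.

By Propositions 3 and 4, some problem with these parameters requires $K^qL^{p-q}$ calls. Part (a) is the case $L=1$. Under the hypothesis of (b), at most one block has odd size, so $p=\lfloor m/2\rfloor$. □

Part (b) matches Corollary 1(a) up to a constant factor in the stated range. For $m\in\{4,5\}$ and $s=2$, it matches the bound $O(k\cdot k_2)$. Part (a) has the following consequence for every $m$.

**Corollary 2.** *Let $\gamma_2,\dots,\gamma_m\ge0$. Suppose that some algorithm solves all problems with a finite decision space with $O\big(\prod_{s=2}^m k_s^{\gamma_s}\big)$ calls. Then every problem satisfies*
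$$\prod_{s=2}^m k_s^{\gamma_s}\ \ge\ \prod_{t=1}^{\lfloor m/2\rfloor}k_{\lfloor m/t\rfloor}.$$

**Proof.** For $2\le s\le m$, put $\Gamma_s=\gamma_s+\dots+\gamma_m$. On the problems of Theorem 2(a), with $s-1$ in place of $s$, the algorithm makes at most $K^{\Gamma_s+o(1)}$ calls. Hence $\Gamma_s\ge\lfloor m/s\rfloor$. Exactly $\lfloor m/s\rfloor$ indices $t$ satisfy $\lfloor m/t\rfloor\ge s$. Since $k_1=1$ and $k_s\ge k_{s-1}$,
$$\prod_{s=2}^m k_s^{\gamma_s}=\prod_{s=2}^m\Big(\frac{k_s}{k_{s-1}}\Big)^{\Gamma_s}\ge\prod_{s=2}^m\Big(\frac{k_s}{k_{s-1}}\Big)^{\lfloor m/s\rfloor}=\prod_{t=1}^{\lfloor m/2\rfloor}k_{\lfloor m/t\rfloor}.\qquad\square$$

### 5.4. Balanced problems

For balanced problems, sections of all dimensions must be controlled at once. Call a pattern *sparse* if
$$|\{a\preceq b:\ C(a)\subseteq S\}|\le|S|-1\tag{7}$$
for all bits $b$ and all non-empty $S\subseteq[m]$. Let $g(m)$ be the largest number of bits in a sparse pattern on $[m]$, with $g(1)=0$. This number is finite, because maximal bits have disjoint scopes and (7) bounds the number of bits below each of them.

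The recursion in part (b) below uses the min-wise independence [2] of the set of all permutations, in the following form: among the permutations that begin with a given set, each element of the set comes last within it equally often.

**Proposition 5.**

(a) *$g(m+1)\ge g(m)+1$ for all $m\ge1$.*

(b) *If $R\ge2$ and $R!$ divides $m$, then*
$$g(m)\ge R\,g(m/R)+m\sum_{j=2}^R\frac1j.$$

**Proof.** For (a), add a new least bit with scope $[m+1]$. It is counted in (7) only for $S=[m+1]$, where the count is at most $(m-1)+1$.

For (b), label the coordinates by the permutations $\sigma=(\sigma_1,\dots,\sigma_R)$ of $[R]$, using each permutation $m/R!$ times. For $\emptyset\ne A\subseteq[R]$, let $G_A$ be the set of coordinates whose label satisfies $\{\sigma_1,\dots,\sigma_{|A|}\}=A$. For $i\in A$, let $G_{A,i}\subseteq G_A$ consist of those with $\sigma_{|A|}=i$. Then $|G_{A,i}|=|G_A|/|A|$. For fixed $i$, the sets $G_{A,i}$ with $A\ni i$ partition $[m]$.

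We assign bits to each set $A$ as follows.

- If $|A|\ge2$, take a chain of $|G_A|/|A|$ bits with scope $G_A$.
- If $A=\{i\}$, take a sparse pattern with $g(m/R)$ bits on the $m/R$ coordinates of $G_{\{i\}}$.

Let all bits of $A$ precede all bits of $A'$ whenever $A\supsetneq A'$. If $G_A$ and $G_{A'}$ intersect, then $A$ and $A'$ are nested. So we have defined a pattern. The sets $G_A$ with $|A|=j$ partition $[m]$, and for $j\ge2$ they contribute $m/j$ bits in total. The pattern therefore has the stated size.

To verify (7), let $b$ be a bit of the set $A_0$ and choose $i\in A_0$. Every bit $a\preceq b$ belongs to a set $A$ that contains $i$. We may assume that at least one bit is counted in (7). Then $S$ meets $G_{\{i\}}$, since the scope of every bit of a set $A\ni i$ meets $G_{\{i\}}$.

By sparseness of the smaller pattern, the bits of $\{i\}$ contribute at most $|S\cap G_{\{i\}}|-1$. A set $A\ni i$ with $|A|\ge2$ contributes only if $G_A\subseteq S$. It then contributes at most $|G_{A,i}|=|S\cap G_{A,i}|$. As $G_{\{i\},i}=G_{\{i\}}$, the total is at most
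$$\sum_{A\ni i}|S\cap G_{A,i}|-1=|S|-1.\qquad\square$$

**Theorem 3.** *Let $\beta_m=g(m)/(m-1)$. For fixed $m$ and all sufficiently large $K$, there is a $K$-balanced problem that requires*
$$\Omega\big(K^{\beta_m}/(\log K)^{g(m)}\big)$$
*calls. Moreover, $\beta_m=\alpha_m$ for $2\le m\le8$, and both $\alpha_m$ and $\beta_m$ are $(1+o(1))\ln m$ as $m\to\infty$.*

**Proof.** Take a sparse pattern with $g=g(m)$ bits, and replace each bit by a chain of $h$ bits with the same scope. The new pattern has $gh$ bits and satisfies $n(b,S)\le h(|S|-1)$. By (5), for $s\ge2$,
$$k_s\le m+2mgh\,2^{h(s-1)}\le(3mgh\,2^h)^{s-1}.$$
Choose the largest $h$ with $3mgh\,2^h\le K^{1/(m-1)}$. Propositions 3 and 4 give a $K$-balanced problem that requires $2^{gh}$ calls. Since $2^h=\Omega(K^{1/(m-1)}/\log K)$, the first claim follows. Together with Corollary 1(b), it implies $\beta_m\le\alpha_m$.

Proposition 5(b) with $R=2$ gives $g(2)\ge1$, $g(4)\ge4$ and $g(8)\ge12$. With $R=3$ it gives $g(6)\ge8$. Part (a) then gives $g(3)\ge2$, $g(5)\ge5$ and $g(7)\ge9$. For $m=2,\dots,8$, the numbers $(m-1)\alpha_m$ are $1,2,4,5,8,9,12$. This proves the second claim.

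For the last claim, fix $R\ge2$ and let $m$ be large. Let $d$ be the largest integer with $R!\,R^d\le m/R$. Let $m_0$ be the largest multiple of $R!\,R^d$ not exceeding $m$. Then $m_0\ge(1-1/R)m$, and $d/\ln m\to1/\ln R$ as $m\to\infty$. Applying Proposition 5(b) $d$ times yields
$$g(m)\ge g(m_0)\ge d\,m_0\sum_{j=2}^R\frac1j.$$
Therefore
$$\liminf_{m\to\infty}\frac{\beta_m}{\ln m}\ \ge\ \Big(1-\frac1R\Big)\frac1{\ln R}\sum_{j=2}^R\frac1j.$$
The right-hand side tends to $1$ as $R\to\infty$. Since $\beta_m\le\alpha_m\le1+\ln(m/2)$, the proof is complete. □

## 6. Conclusion

For a fixed number of objectives, the adaptive epsilon-constraint method of Algorithm 1 generates a finite Pareto front with $O\big(\prod_{t\le m/2}k_{\lfloor m/t\rfloor}\big)$ single-objective runs. This sharpens the bounds $O(k^{m-1})$ and $O(k^{\lfloor m/2\rfloor})$. It agrees with the latter when $k_2$ is proportional to $k$, and it shows that the number of runs per Pareto-optimal vector can be large only if some section with at most $m/2$ objectives is large.

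The algorithm does not need to know the numbers $k_s$. Since the proof bounds the number of corners, the result carries over to every generating method that solves $O(k+|U(F^*)|)$ subproblems, such as those of [6,8].

For algorithms that access the problem only through the optimizer, the bound is the best one of product form. For balanced problems, its exponent is exact for up to eight objectives and asymptotically exact as the number of objectives grows. We have not shown that the bound is attained for every possible sequence $k_2,\dots,k_m$, and a bound of another form could be smaller for some of them. The first open case for balanced problems is $m=9$, where the results above place the optimal exponent between $13/8$ and $14/8$.
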